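# Mixing across the Uniqueness Threshold in the Bipartite Hardcore Model with a Fixed Degree Bound on One Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics for the hardcore model on $n$-vertex bipartite graphs in which one side has degree at most a fixed $\Delta\ge3$ and the other side is unrestricted. At fugacity $\lambda\le(1-\delta)\lambda_c(\Delta)$, we show that it mixes from every initial state in $O_\Delta(\delta^{-1}n\log n)$ steps. We give a matching lower bound for each fixed $\delta\le 1/2$ and all large $n$. The previous bound was $\widetilde O(n^2)$ from one particular state, with a factor exponential in $1/\delta$.

For $\lambda\le(1+\delta)\lambda_c(\Delta)$ with $0\le\delta\le1$, we prove the bound $n^{3/2}e^{O_\Delta(1+n\delta^2)}\log n$. At the threshold this is $O_\Delta(n^{3/2}\log n)$, within one logarithmic factor of the known lower bound.

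The proof establishes a Poincaré inequality for increasing functions. We first damp the vertices of large degree at constant cost. We then localize the measure by noisy observations of the spins, whose gain and loss cancel to leading order.

## 1 Introduction

Whether independent sets in bipartite graphs can be counted approximately in polynomial time (#BIS) is a central question in approximate counting. Its weighted form is the hardcore model. On a graph $G$ with fugacity $\lambda>0$, this is the distribution $\mu(I)\propto\lambda^{|I|}$ on independent sets. On the $\Delta$-regular tree, the model has a unique Gibbs measure exactly when [Kel85]
$$\lambda\le\lambda_c(\Delta):=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}.$$

On a bipartite graph $G=((L,R),E)$, it is enough to bound the degrees on $L$. Liu and Lu [LL15] discovered this for $\lambda=1$ and $\Delta\le5$. Chen, Liu and Yin [CLY23] extended it to all $\lambda\le(1-\delta)\lambda_c(\Delta)$. For fixed $\Delta$ and $\lambda$, they obtained a sampler with running time $n(\log n)^{O(1/\delta)}$, and mixing time $n^3(\log n)^{O(1/\delta)}$ for the Glauber dynamics. Feng and Yang [FY25] improved the latter to $n^2(C/\lambda)^{O(1/\delta)}(\Delta\log n)^{O(1)}$ for the chain started at the independent set $R$.

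These bounds are a factor of about $n$ above the natural lower bound. They also grow exponentially in $1/\delta$, so they say nothing at the threshold. We ask how fast the dynamics mixes as $\lambda$ approaches and crosses $\lambda_c(\Delta)$, and answer this for every fixed $\Delta\ge3$.

**Below the threshold.** The mixing time is $O_\Delta(\delta^{-1}n\log n)$. The dependence on both $n$ and $\delta$ is best possible.

**At and just above the threshold.** The mixing time is $O_\Delta(n^{3/2}\log n)$ at $\lambda_c(\Delta)$. It stays polynomial up to $\lambda=(1+O(\sqrt{\log n/n}))\lambda_c(\Delta)$. By a lower bound of Ju, Liu and Yin [JLY26], neither the exponent $3/2$ nor the order of this window can be improved.

## 2 Main results and technical overview

Throughout, $G=((L,R),E)$ has $n=|L\cup R|\ge2$ vertices, and every vertex of $L$ has degree at most $\Delta=d+1\ge3$. We write $\lambda_c=\lambda_c(\Delta)$, so $\lambda_c\le4$. Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $\Delta$.

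One step of the Glauber dynamics picks a uniform vertex $v$ and tosses a coin with success probability $\lambda/(1+\lambda)$. It occupies $v$ if the coin succeeds and no neighbor is occupied, and vacates $v$ otherwise. Let $t_{\rm mix}(\varepsilon)$ be its total variation mixing time from the worst initial state.

**Theorem 1.** *Let $0<\varepsilon\le1/2$.*

1. *If $\lambda\le(1-\delta)\lambda_c$ with $0<\delta<1$, then $t_{\rm mix}(\varepsilon)\le C\,\delta^{-1}\,n\log(n/\varepsilon)$.*
2. *If $\lambda\le(1+\delta)\lambda_c$ with $0\le\delta\le1$, then $t_{\rm mix}(\varepsilon)\le C\,n^{3/2}e^{Cn\delta^2}\log(n/\varepsilon)$.*

*In both cases an exact sample from $\mu$ can be drawn in expected time of the order of the stated bound at $\varepsilon=1/2$, counting each random vertex and coin as one operation.*

**Theorem 2.** *Let $\lambda=(1-\delta)\lambda_c$ with $0<\delta\le1/2$. For all $n\ge n_0(\Delta,\delta)$, some $n$-vertex bipartite graph of maximum degree $\Delta$ has $t_{\rm mix}(1/4)\ge c\,\delta^{-1}n\log n$.*

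**Remark 3.** For $\lambda=(1+\delta)\lambda_c$ with small $\delta\ge0$, the lower bound $c\,n^{3/2}e^{cn\delta^2}$ holds on $\Delta$-regular bipartite graphs [JLY26, Theorem 1.4 and Corollary 6.16]. So part 2 is tight up to the logarithm and the constant in the exponent. We do not track how $C$ depends on $\Delta$. Theorem 1 therefore does not subsume [CLY23, FY25] when $\Delta$ grows with $n$.

### 2.1 A Poincaré inequality for increasing functions

From now on, fugacities $\lambda_v$ may vary with the vertex. Let $\sigma_v=\mathbf 1[v\in I]$. Put $\xi_v=\sigma_v$ on $R$ and $\xi_v=1-\sigma_v$ on $L$. A function $f$ is *increasing* if it is nondecreasing in $\xi$. For such $f$, let
$$a_v=\operatorname{Cov}(f,\xi_v),\qquad b_v=\mathbb E\big[\sigma_v\,|f(I)-f(I\setminus\{v\})|\big].$$
With $\lambda$ as a reference fugacity, define
$$A=\sum_{u\in L}a_u,\qquad A'=\sum_{v\in R}(1+\lambda\deg v)\,a_v,\qquad B=\sum_{u\in L}b_u+\sum_{v\in R}(1+\lambda\deg v)\,b_v .$$
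Pairing each $I\ni v$ with $I\setminus\{v\}$ gives
$$\operatorname{Cov}\big(f,\ \xi_v-\mathbb E[\xi_v\mid\text{other spins}]\big)=\frac{b_v}{1+\lambda_v}.\tag{1}$$

**Theorem 4.** *Let all fugacities equal $\lambda$. Every increasing $f$ satisfies $A\le KB$, where $K=C/\delta$ in case 1 of Theorem 1 and $K=C\sqrt n\,e^{Cn\delta^2}$ in case 2.*

The next lemma links the two sides and provides an easy regime.

**Lemma 5.** *Suppose that all fugacities are at most $8$, those on $L$ lie in $[\lambda/2,2\lambda]$, and those on $R$ are at most $\alpha$. Then*
$$A\le B+2A'\qquad\text{and}\qquad A'\le B+C\alpha A.$$
*Hence there is a constant $\lambda_0\in(0,\lambda_c/2]$ such that $A+A'\le9B$ whenever $\alpha\le\lambda_0$.*

### 2.2 Damping and noisy observations

Call $v\in R$ *heavy* if $\deg v>\Delta$, and call all other vertices *light*. Let $W\subseteq L$ be the set of neighbors of heavy vertices. For $\theta\in(0,1)$, an instance is *$\theta$-damped* if its fugacities equal $\lambda$ on $L$, lie in $[\theta\lambda,\lambda]$ on $R$, and equal $\theta\lambda$ on heavy vertices.

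The total influence of a vertex of $L$ can have order $1/\delta$. We show that its influence on the heavy vertices is only $O(1)$. This lets us pass to a damped instance at constant cost. It then remains to prove the following.

**Lemma 6.** *There is a constant $\theta$ such that, in every $\theta$-damped instance with $\lambda_0\le\lambda\le(1-\delta)\lambda_c$, every increasing $f$ satisfies*
$$\delta A+\sum_{u\in W}a_u\le CB.$$

The usual localization argument integrates a worst-case influence bound $C/(\delta+t)$, and so loses a factor $\delta^{-C}$. It does not use the fact that the random fields created by localization themselves weaken correlations.

We observe each light spin through a very noisy binary channel. We then assign signed weights, depending on the observations, whose weighted influence is bounded for every outcome. As the noise decreases, the average weight grows at the rate needed to pay for the covariance lost to the observations. The remaining errors are summable over scales.

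### 2.3 Proof of Theorem 1

Let $P$ be the transition matrix, and let
$$g=\sum_{u\in L}\xi_u+\sum_{v\in R}(1+\lambda\deg v)\,\xi_v.$$
For increasing $f$, equation (1), Theorem 4 and Lemma 5 give
$$\operatorname{Cov}(f-Pf,g)=\frac{B}{(1+\lambda)n}\ge\frac{A+A'}{CKn}=\frac{\operatorname{Cov}(f,g)}{CKn}.$$
Using the same vertex and coin in all copies of the chain preserves the order on $\xi$. So $Pf$ is increasing, and the inequality can be iterated.

The top and bottom states are $R$ and $L$. Take $f=\mathbf 1_{\{R\}}/\mu(R)-\mathbf 1_{\{L\}}/\mu(L)$, which is increasing. By reversibility,
$$P^tg(R)-P^tg(L)=\operatorname{Cov}(P^tf,g)\le Cn\,e^{-t/(CKn)}.$$
Every coefficient of $g$ is at least $1$. The left side therefore bounds the probability that the copies have not all coalesced by time $t$. This proves the mixing bounds.

Monotone coupling from the past [PW96] now gives an exact sample after $O(Kn\log n)$ expected updates. As in [CLY23], store the number of occupied neighbors of each vertex of $R$. Each update then takes time $O(\Delta)$. ∎

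## 3 Related works and discussions

**Mixing with further degree assumptions.** If also $\Delta_R=O(\Delta)$, where $\Delta_R$ is the maximum degree on $R$, Chen and Feng [CF25] prove near-linear mixing from an extremal state for fixed $\delta$. If all degrees are at most $\Delta$, polynomial mixing at $\lambda_c$ is due to Chen, Chen, Yin and Zhang [CCYZ25]. Ju, Liu and Yin [JLY26] improved their bound to $\widetilde O(n^{2+1/(\Delta-2)})$ for fixed $\Delta$. The last two results do not need bipartiteness, but they do not allow unbounded degrees on one side.

**Origins of the techniques.** The process in Section 5.3 is the negative-fields localization of Chen and Eldan [CE22], which corresponds to the field dynamics [CFYZ21]. Feng, Guo and Zhang [FGZ26] use an inequality of the same shape as Theorem 4, for increasing functions and an edge count, in their work on the Ising model.

The potential and the concavity used in Lemma 8 come from [LL15]. Contraction up to the threshold was proved in [CLY23], and we need a stability version of it. Parametrizing $\lambda$ by a real degree follows [SSŠY17]. Lemma 7(2) adapts the cubic response argument of [JLY26] to one-sided degree bounds.

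In Section 7, the recursion (9) is modeled on a Kalman filter, and the passage from directed edges to vertices uses the algebra of the Ihara–Bass formula. The observation process in Section 8 is a form of the parabolic martingale.

## 4 Organization of the paper

Section 5 collects basic facts and proves Lemma 5. Section 6 deduces Theorem 4 from Lemma 6. Section 7 constructs the signed weights, and Section 8 uses them to prove Lemma 6. Section 9 proves Theorem 2.

## 5 Preliminaries

We write $N(v)$ and $N[v]$ for open and closed neighborhoods. Every conditional measure below is a hardcore measure on an induced subgraph $H$, with the spins outside $H$ frozen. Degrees, $a_v$ and $b_v$ are then computed in $H$, and $a_v=b_v=0$ outside $H$. By the tower property, *conditioning on an observation does not increase $B$ in expectation*.

When fugacities are bounded above, a vertex of degree at most $\Delta$ is occupied with probability between $c\lambda_v$ and $1-c$ in every induced subgraph containing it.

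### 5.1 Positive correlations

Ordered by $\xi$, the independent sets form a distributive lattice on which $\mu$ is log-modular. By the FKG inequality [FKG71], increasing functions have nonnegative covariance. Thus all terms are nonnegative in
$$a_u=\mathbb E\operatorname{Cov}(f,\xi_u\mid\xi_v)+a_v\big(\mathbb E[\xi_u\mid\xi_v=1]-\mathbb E[\xi_u\mid\xi_v=0]\big).$$
Iterating the first term shows that, for every pinning $\tau$,
$$\mu(\tau)\operatorname{Cov}(f,\xi_u\mid\tau)\le a_u.\tag{2}$$
For adjacent $u\in L$ and $v\in R$, the second term equals $a_v\,\mu(\sigma_u=1\mid\sigma_v=0)$. So when the fugacities on $L$ are at least $\lambda_0/2$,
$$\sum_{v\in S}\deg(v)\,a_v\le C\sum_{u\in N(S)}a_u\qquad\text{for all }S\subseteq R.\tag{3}$$

*Proof of Lemma 5.* For $u\in L$, the function $\sum_{v\sim u}\sigma_v-\mathbf 1[N(u)\cap I\ne\varnothing]$ is increasing. Hence (1) and FKG give $a_u\le b_u+2\lambda\sum_{v\sim u}a_v$. Summing proves the first inequality.

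Let $v\in R$ have neighbors $u_1,\dots,u_k$, and let $U_i$ be the event that $u_1,\dots,u_i$ are vacant. By (2),
$$\mathbb E[f\mid U_i]-\mathbb E[f\mid U_{i-1}]=\frac{\operatorname{Cov}(f,\xi_{u_i}\mid U_{i-1})}{\mu(U_i\mid U_{i-1})}\le\frac{a_{u_i}}{\mu(U_i)}.$$
Therefore $\operatorname{Cov}(f,\mathbf 1_{U_k})\le\sum_i(1-c\lambda)^{k-i}a_{u_i}$. Averaging over cyclic shifts of the order bounds this by $\frac{C}{1+\lambda k}\sum_ia_{u_i}$. By (1), $a_v\le b_v+\alpha\operatorname{Cov}(f,\mathbf 1_{U_k})$. Multiplying by $1+\lambda k$ and summing over $v$ proves the second inequality.

If $C\alpha\le1/4$, the two inequalities give $A\le6B$ and $A'\le3B$. ∎

### 5.2 The tree recursion

A *node* is a pair $(H,v)$, where $H$ is an induced subgraph containing $v$. Let $p$ be the occupation probability of $v$ in $H$, and put $r=p/(1-p)$ and $x=\log(1+r)$. For real weights $w$, let $g_w=\sum_{i\in H}w_i\xi_i$ and
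$$\Psi(H,v;w)=\mathbb E_H[g_w\mid\xi_v=1]-\mathbb E_H[g_w\mid\xi_v=0],\qquad m(H,v;w)=p\,\Psi(H,v;w).$$
Both are linear in $w$ and at most $\sum_{i\in H}|w_i|$ in absolute value.

If $v_1,\dots,v_k$ are the neighbors of $v$ in $H$, the *children* of the node are $(H-\{v,v_1,\dots,v_{i-1}\},v_i)$. With subscripts referring to children,
$$r=\lambda_v\exp\Big(-\sum_ix_i\Big),\qquad \Psi=w_v+\sum_im_i.\tag{4}$$
The first identity is Weitz's telescoping recursion [Wei06]. The second is its derivative under the tilt $e^{tg_w}$ at $t=0$.

The critical fixpoint is $p_*=1/d$, $r_*=1/(d-1)$ and $x_*=\log\frac d{d-1}$, and $\lambda_c=r_*e^{dx_*}$. We also use that $x/p$ is a convex function of $\log r$, since its derivative $1-x/r$ is increasing.

### 5.3 Revealing occupied vertices

Draw $I\sim\mu$, and maintain a current graph with a set of *active* vertices. Each active vertex that belongs to $I$ is revealed at rate one. Its closed neighborhood is then frozen and removed from the current graph.

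Given the history, $I$ has a hardcore law on the current graph $H_t$. Each fugacity has been multiplied by $e^{-t'}$, where $t'$ is the time for which that vertex has been active.

An active vertex $v$ with current marginal $p_v$ is revealed at conditional rate $p_v$. The martingales $\mathbb E_tf$ and $\mathbb E_tg_w$ then jump by $\pm a_v/p_v$ and $\pm(1-p_v)\Psi(H_t,v;w)$, with the same sign. So for fixed $w$,
$$\frac{\mathrm d}{\mathrm dt}\,\mathbb E\sum_vw_va_v=-\mathbb E\sum_{v\text{ active}}(1-p_v)\,a_v\,\Psi(H_t,v;w).\tag{5}$$

## 6 Reduction to damped instances

In this section we prove Theorem 4, assuming Lemma 6. Let $e_H(v)=\max\{\deg_Hv-\Delta,0\}$, which vanishes on $L$.

**Lemma 7.** *Let all fugacities on $L$ equal $\lambda$, and let $H$ be an induced subgraph.*

1. *If $\lambda_0\le\lambda\le(1-\delta)\lambda_c$ with $\delta>0$, and the fugacities on $R$ are at most $\lambda$, then $\Psi(H,v;\delta\mathbf 1_L+e_H)\le C\deg_Hv$ for $v\in R$.*
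2. *If all fugacities equal $\lambda\in[\lambda_c/2,(1+\delta)\lambda_c]$ with $n^{-1/2}\le\delta\le1$, then $\Psi(H,u;\mathbf 1_L)\le Cn\delta$ for $u\in L$.*

*Proof of Theorem 4.* **Case 1.** By Lemma 5 we may assume $\lambda\ge\lambda_0$. Run the process of Section 5.3 for time $\log(1/\theta)$, with a vertex active exactly when it is heavy in the current graph. Degrees only decrease, so the final instance is $\theta$-damped. Consider
$$\Phi=\delta A+\sum_ve_{H_t}(v)\,a_v .$$

A heavy vertex satisfies $\deg_Hv\le(\Delta+1)e_H(v)$. By Lemma 7(1), the loss rate in (5) is therefore at most $C\Phi$.

There is a second loss, because the weights change. Revealing $v$ lowers $e_H(v')$ by at most $|N(v)\cap N(v')|$. By (2), the rate of this loss is at most
$$\sum_{v'\text{ heavy}}a_{v'}\sum_{v\ne v'}|N(v)\cap N(v')|\le d\sum_{v'\text{ heavy}}\deg(v')\,a_{v'}\le C\Phi.$$
Thus $\frac{\mathrm d}{\mathrm dt}\mathbb E\Phi\ge-C\,\mathbb E\Phi$. In the final instance, $\Phi\le CB$ by (3) and Lemma 6. Hence $\delta A\le CB$ in the original instance.

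**Case 2.** We may increase $\delta$ so that $\delta\ge n^{-1/2}$. Put $\lambda'=(1-\frac1{2\sqrt n})\lambda_c$. If $\lambda\le\lambda'$, Case 1 applies.

Otherwise, keep all vertices active until the fugacity reaches $\lambda'$. This takes time at most $2\delta$. Lemma 7(2) and (4) give $\Psi(H,v;\mathbf 1_L)\le Cn\delta\deg_Hv$ for $v\in R$. Then (3) and (5) give $\frac{\mathrm d}{\mathrm dt}\mathbb EA\ge-Cn\delta\,\mathbb EA$. In the final instance, $A\le C\sqrt n\,B$ by Case 1. The claim follows. ∎

### 6.1 Contraction and its stability

Given $\alpha_1,\dots,\alpha_d\in(0,\lambda]$ and $X_1,\dots,X_d\in[0,\infty]$, put
$$r_k=\alpha_ke^{-X_k},\qquad r=\lambda\exp\Big(-\sum_kx_k\Big),\qquad \Gamma=1-\frac px\sum_kp_kX_k .$$
Here $p,x,p_k,x_k$ are obtained from the ratios as in Section 5.2. A missing child is represented by $X_k=\infty$, with $p_kX_k=0$.

**Lemma 8.** *For $\lambda\in[\lambda_0,\lambda_c]$ and every $k$,*
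$$\Gamma\ge c\min\big\{1,\ (X_k-dx_*)^2+\log(\lambda_c/\alpha_k)\big\}.$$

*Proof.* Write $\lambda=D^D/(D-1)^{D+1}$ with real $D\in[d,C]$. Let $\bar x=\log\frac D{D-1}$ and $b=1-(D-1)\bar x>0$. The tangent to $x/p$, as a function of $\log r$, at $r=1/(D-1)$ gives
$$x/p\ge D\bar x+b\Big(D\bar x-\sum_kx_k\Big).$$

On $[0,\log(1+\lambda)]$, let $\varphi(t)=(1-e^{-t})\log\frac{\lambda}{e^t-1}$, with $\varphi(0)=0$. Then $p_kX_k=\varphi(x_k)-p_k\log(\lambda/\alpha_k)$. Moreover,
$$\varphi(\bar x)=\bar x,\qquad\varphi'(\bar x)=-b,\qquad\varphi''(t)=-e^{-t}\log\frac\lambda{e^t-1}-\frac1{e^t-1}\le-\frac1\lambda .$$
It follows that
$$\frac xp\,\Gamma\ge(D-d)\bar x+\sum_k\Big[\frac{(x_k-\bar x)^2}{2\lambda}+p_k\log\frac\lambda{\alpha_k}\Big].$$

The factor $x/p$ is bounded. If $x_k\le\bar x/2$, then $\Gamma\ge c$. Otherwise $p_k\ge c$, and each of $D-d$, $(x_k-\bar x)^2$ and $\log(\lambda/\alpha_k)$ is $O(\Gamma)$. In this case
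$$X_k+\log(\lambda/\alpha_k)-D\bar x=\log\frac{e^{\bar x}-1}{e^{x_k}-1}=O(|x_k-\bar x|).$$
Both $D\bar x-dx_*$ and $\log(\lambda_c/\lambda)$ are $O(D-d)$, which finishes the proof. ∎

Call $(H,u)$ an *$L$-node* if $u\in L$ and $\deg_Hu\le d$. Write $v_k$ for its children and $(H_{kj},u_{kj})$ for its grandchildren, where $1\le j\le n_k=\deg_H(v_k)-1$. The grandchildren are $L$-nodes, and Lemma 8 applies with $X_k=\sum_jx_{kj}$.

Define a walk on $L$-nodes that moves to grandchild $kj$ with probability $pp_kx_{kj}/x$ and dies with probability $\Gamma$. Suppose that a function $M$ on $L$-nodes satisfies
$$M\le xJ+p\sum_{k,j}p_kM_{kj}$$
for some $J\ge0$. Then, by induction, $M/x$ is at most the expected sum of $J$ along the walk.

### 6.2 Influence on heavy vertices (Proof of Lemma 7(1))

For $M=m(H,u;\mathbf 1_L)$, equation (4) allows $J=1$. Since $\Gamma\ge c\delta$, we get $m(H,u;\delta\mathbf 1_L)\le C$ at all $L$-nodes. By (4), $\Psi(H,v;\delta\mathbf 1_L)\le C\deg_Hv$.

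Next take $M=m(H,u;e_H)$, where the weights depend on the node. By (4), we may take
$$J=\sum_kp_k\Big(e_H(v_k)+\sum_j\sum_{v\in H_{kj}}\big(e_H(v)-e_{H_{kj}}(v)\big)\Big).$$
At most $n_k$ vertices of $L$ are deleted in passing from $H$ to $H_{kj}$. So the large bracket is at most $n_k+\Delta n_k^2$. Since $p_k\le Ce^{-cn_k}$, we have $J\le C$. Also, $J=0$ unless $u$ or some $u_{kj}$ has a neighbor that is heavy in $H$.

Call a node *tight* if $\Gamma$ is below a sufficiently small constant. By Lemma 8, at a tight node every $X_k$ is close to $dx_*$ and every $\alpha_k$ is close to $\lambda_c$. Thus $x$ is close to $x_*$, and every move of the walk has probability at least $c$. If a node and all its grandchildren are tight, then $X_k=\sum_jx_{kj}$ forces $n_k=d$ for all $k$. In that case $u$ has no heavy neighbor in $H$.

Suppose that all nodes within two moves of $(H,u)$ are tight. Then $u$ has no heavy neighbor in $H$, and $u_{kj}$ has none in $H_{kj}$. Induction on $j$ shows that $u_{kj}$ has none in $H$ either: the vertices deleted before it are neither heavy nor adjacent to a heavy vertex. Hence $J=0$.

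So from any node with $J>0$, the walk dies within three moves with probability at least $c$. It visits $O(1)$ such nodes in expectation. Therefore $m(H,u;e_H)\le C$ at all $L$-nodes.

Finally, let $\mathcal M(H)=\mathbb E_H[g_{e_H}]$. At an $L$-node,
$$\mathcal M(H-u)\le\mathbb E_{H-u}[g_{e_H}]=\mathcal M(H)+m(H,u;e_H)\le\mathcal M(H)+C.$$
Deleting $N[v]$ lowers the remaining weights by at most $\Delta\deg_Hv$ in total. Deleting the neighbors of $v$ from $H-v$ one at a time gives
$$\Psi(H,v;e_H)\le e_H(v)+\Delta\deg_Hv+\mathcal M(H-N[v])-\mathcal M(H-v)\le C\deg_Hv.\qquad∎$$

### 6.3 Influence near the threshold (Proof of Lemma 7(2))

For fixed $X_k$, the quantity $\Gamma$ is Lipschitz in the common log-fugacity, uniformly in the $X_k$. So Lemma 8 gives, throughout the present range,
$$\Gamma\ge c\min\{1,(X_1-dx_*)^2\}-C\delta.\tag{6}$$

Multiply the fugacity on $L$ by $e^h$, where $|h|\le1$. Write $x^+$ and $x^-$ for the values at the larger and smaller of the two fugacities. Let $\ell$ be the maximum of $\log(x^+/x^-)$ over all $L$-nodes. Then $0\le\ell\le C$.

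The derivative of $\log x$ in the log-fugacity of its own vertex is $p/x\le1$. Its derivative under the scaling $X_k\mapsto e^tX_k$ of all inputs is $1-\Gamma$. At a maximizing node we have $X_k^+\le e^\ell X_k^-$, so
$$\ell\le|h|+\int_0^\ell\big(1-\Gamma(e^tX^-)\big)\,\mathrm dt\le|h|+\ell-c\ell^3+C\delta\ell .$$
The last step uses (6) and the bound $|e^tX-dx_*|\ge c\min\{1,|t-t_0|\}$, where $t_0=\log(dx_*/X)\in[-\infty,\infty]$.

Hence $\ell\le C(|h|^{1/3}+\sqrt\delta)$. The products $p_kX_k$ are bounded, so one more use of the recursion covers roots of degree $\Delta$. Thus every marginal on $L$ changes by $O(|h|^{1/3}+\sqrt\delta)$.

Take $h=1/(n\sqrt\delta)\le\delta^{3/2}$, and let $Y=|I\cap L|-\mathbb E|I\cap L|$. Integrating the change in the marginals gives $\log\mathbb Ee^{\pm hY}\le Cnh\sqrt\delta=C$. The function $\sinh(hY)-hY$ is nondecreasing in $Y$. So FKG gives
$$h\operatorname{Cov}(\sigma_u,Y)\le\operatorname{Cov}(\sigma_u,\sinh hY)=\tfrac12\sum_\pm\pm\,\mathbb E[e^{\pm hY}]\,(p_u^{\pm h}-p_u)\le C\sqrt\delta,$$
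where $p_u^{\pm h}$ are the tilted marginals. Dividing by $h\operatorname{Var}\sigma_u\ge ch$ proves the claim. ∎

## 7 Influence bounds under weak fields

Fix a $\theta$-damped instance with $\lambda_0\le\lambda\le(1-\delta)\lambda_c$, and let $V_0$ be its set of light vertices. In this section and the next, *heavy*, *light* and $W$ always refer to this graph $G$. Put $\beta=(d-1)/2$.

Extend $G[V_0]$ to a finite $\Delta$-regular bipartite graph $\widetilde G$ with vertex set $\widetilde V$. One can do this by repeatedly taking two copies, with the sides exchanged, and joining the two copies of each vertex of degree less than $\Delta$. The added vertices carry no spins.

A vector $h\in(-1,1)^{\widetilde V}$ acts on the instance by multiplying $\lambda_v$ by $(1+h_v)/(1-h_v)$ for each $v\in V_0$.

**Lemma 9.** *There are constants $\theta$, $C_1$ and $T_0\le1/3$ with the following property. For $0<T\le T_0$ and $\rho=T^{1/7}$, there are symmetric matrices $Q_v$, $v\in V_0$, such that*
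$$\operatorname{tr}Q_v=\Delta+O(\rho),\qquad\sum_{i,j}|Q_v(i,j)|=O(\rho^{-2}).\tag{7}$$
*Define weights $w(h)$ that vanish on heavy vertices and are given on $V_0$ by*
$$w_v(h)=\bar w_v-2\beta h_v+h^{\mathsf T}Q_vh-C_1\rho T^2,\qquad\bar w_v=\frac\delta4+\frac{\mathbf 1[v\in W]}8 .$$
*Apply any $h$ with $\|h\|_\infty\le T$, and multiply the fugacities on $R$ by any common factor in $[\lambda_0/8,1]$. Then every node satisfies*
$$\Psi(H,v;w(h))\le\begin{cases}\Delta-\beta\log(dr)+O(\rho)&\text{if $v$ is light},\\ C\deg_Hv&\text{if $v$ is heavy}.\end{cases}\tag{8}$$

### 7.1 Construction of the weights

At a node, put
$$\zeta=\log(r/r_*),\qquad y=d(x-x_*),\qquad\Pi=1+\beta(x-x_*).$$
Since $\beta x_*\le1/2$, we have $\Pi\ge1/2$. The function $\Pi/p=(1-\beta x_*)/p+\beta x/p$ is strictly convex in $\zeta$. Using $1/p=1+(d-1)e^{-\zeta}$ and $y=\zeta+\frac{d-1}{2d}\zeta^2+O(|\zeta|^3)$, we get
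$$\Pi/p=d-\beta\zeta+\gamma(\zeta),\qquad\gamma(\zeta)=\kappa\zeta^2+O(|\zeta|^3),\qquad\kappa=\frac{d^2-1}{4d}.$$
Once $\theta$ is fixed, $\zeta$ lies in a fixed compact interval at light nodes. On that interval, $\gamma(\zeta)\ge c\zeta^2$.

For each directed edge $v\to o$ of $\widetilde G$, define a linear form in $h$ by the contracting system
$$z_{v\to o}=(1-\rho)\Big(2h_v-\frac1d\sum_{i\sim v,\,i\ne o}z_{i\to v}\Big).\tag{9}$$
Expand it over non-backtracking walks. A walk of length $\ell$ contributes $2(1-\rho)^{\ell+1}(-1/d)^\ell$ to the coefficient of its endpoint. So the absolute values of the coefficients sum to at most $2/\rho$.

Walks with the same endpoint contribute with the same sign, because $\widetilde G$ is bipartite. Hence the squared coefficients sum to at least
$$\tau=4\sum_{\ell\ge0}(1-\rho)^{2\ell+2}d^{-\ell}=\frac{4d}{d-1}+O(\rho).$$
Scale down $\kappa z_{v\to o}^2$ to obtain a quadratic form $S_{v\to o}\le\kappa z_{v\to o}^2$ whose trace is exactly $\kappa\tau=\Delta+O(\rho)$. Define
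$$U_{v\to o}=\frac{S_{o\to v}/d-S_{v\to o}}{1-d^{-2}},\qquad h^{\mathsf T}Q_vh=-\frac1d\sum_{i\sim v}U_{i\to v}.$$
Then $\operatorname{tr}Q_v=\kappa\tau$, and (7) holds. Since $U_{v\to o}+U_{o\to v}/d=-S_{v\to o}$, we also have
$$h^{\mathsf T}Q_vh+\frac1d\sum_{i\sim v,\,i\ne o}U_{i\to v}=U_{v\to o}+S_{v\to o}.\tag{10}$$

Finally, put
$$\omega=T/\rho^2,\qquad\nu=\frac{\rho}{4\kappa(1-\rho)}.$$
Then $\omega=\rho^5$, $\omega^3=\rho T^2$, $|z_{v\to o}|\le2\rho\omega$ and $U_{v\to o}=O(\omega^2)$.

### 7.2 The induction (Proof of Lemma 9)

We prove (8) by induction on $|H|$, together with the following two statements about $m=m(H,v;w(h))$.

**(a)** If $v$ is heavy, then $m\le1/4$.

**(b)** If $v$ is light and $o\notin H$ is a light neighbor of $v$ in $G$, then for every $|\vartheta|\le4\kappa\omega$,
$$m\le\Pi+\frac1d\Big[U_{v\to o}+\vartheta(y-z_{v\to o})+\nu\vartheta^2\Big].\tag{11}$$

**Slots.** For light $v$, regard its $\Delta$ neighbors in $\widetilde G$ as slots. In (b), omit the slot $o$. Each light child takes its own slot. Each heavy child takes one of the remaining slots, of which there are enough because $\deg_Gv\le\Delta$. Empty slots receive $x_i=m_i=0$.

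Inequality (11) holds at every slot $i$, for the edge $i\to v$. For a light child this is the induction hypothesis. For a heavy or empty slot, the left side is at most $1/4$ and the right side is at least $1/2-O(\omega)$. So the inequality then holds with margin $1/8$. If $v\in W$, there is at least one slot of this kind.

Write the fugacity of $v$ as $\lambda_ce^{-\eta}(1+h_v)/(1-h_v)$, where $\eta\ge\delta$. Note that $\log\frac{1+h_v}{1-h_v}=2h_v+O(T^3)$.

**Proof of (8) for light $v$.** Since $\lambda_ce^{-\Delta x_*}=1/d$, the sum over all $\Delta$ slots satisfies
$$\sum_i(x_i-x_*)=-\eta-\log(dr)+O(T).$$
Sum (11) over the slots with $\vartheta=0$, and apply (4). The term $-\beta\eta$ and the margin $1/8$ absorb $\bar w_v$. This gives (8).

The same sum gives $\Psi\le C_2:=1+\Delta(2+\beta\log9)$ for small $T_0$, because $x_i\le\log9$.

**Proof of (8) and (a) for heavy $v$.** Let $k=\deg_Hv$. The children are light, so $\Psi\le C_2k$. They lie in $L$, so $x_i\ge c_2$ for a constant $c_2$ independent of $\theta$. Hence $m\le4\theta e^{-c_2k}C_2k$. We fix $\theta$ so that this is at most $1/4$ for all $k$.

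**Proof of (b).** Write $z=z_{v\to o}$ and $U=U_{v\to o}$, and let bars over $y$ and $z$ denote averages over the $d$ slots. By (4) and (9),
$$\bar y=2h_v-\eta-\zeta+O(T^3),\qquad\bar z=2h_v-\frac z{1-\rho}.$$
Let $\vartheta'=(1-\rho)\vartheta+2\kappa z$, so that $|\vartheta'|\le4\kappa\omega$. Sum (11) over the slots with parameter $-\vartheta'$, and use (4) and (10).

The terms $\pm2\beta h_v$ cancel. The term $-(\beta-\vartheta')\eta\le-\delta/4$ and the margin $1/8$ again absorb $\bar w_v$. We obtain
$$\Psi\le d-\beta\zeta+U+\kappa z^2+\vartheta'\Big(\zeta-\frac z{1-\rho}\Big)+\nu\vartheta'^2-C_1\omega^3+O(T^3).\tag{12}$$

We have $1/(dp)=1+O(|\zeta|)$ and $y=\zeta+O(\zeta^2)$. So the right side of (11), divided by $p$, is at least
$$d-\beta\zeta+\gamma(\zeta)+U+\vartheta(\zeta-z)+\nu\vartheta^2-C(\omega\zeta^2+\omega^2|\zeta|).\tag{13}$$

For small $\omega$,
$$(\vartheta'-\vartheta)\zeta-\gamma(\zeta)+C(\omega\zeta^2+\omega^2|\zeta|)\le\frac{(\vartheta'-\vartheta)^2}{4\kappa}+O(\omega^3).$$
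Indeed, $\gamma(\zeta)\ge c\zeta^2$ makes the left side negative unless $\zeta=O(\omega)$. In that range $\gamma(\zeta)=\kappa\zeta^2+O(\omega^3)$, and we complete the square.

The remaining quadratic terms satisfy the identity
$$\frac{(\vartheta'-\vartheta)^2}{4\kappa}+\kappa z^2+\vartheta z-\frac{\vartheta'z}{1-\rho}+\nu(\vartheta'^2-\vartheta^2)=-\frac{\kappa\rho z^2}{1-\rho}-\frac{\rho^2\vartheta^2}{4\kappa(1-\rho)}\le0 .$$
Thus the right side of (12) exceeds (13) by at most $O(\omega^3)-C_1\omega^3$, and the implicit constant does not depend on $C_1$. Choosing $C_1$ large and then $T_0$ small proves (b). ∎

## 8 Localization by noisy observations

In this section we prove Lemma 6. For $v\in V_0$, let $a_v(h)$ be the covariance $a_v$ after applying $h$, and define
$$Z(h)=\mathbb E\prod_{i\in V_0}\big(1+h_i(2\sigma_i-1)\big),\qquad\mathcal A_v(h)=Z(h)\,a_v(h).$$
Set $\mathcal A_v=0$ on $\widetilde V\setminus V_0$. Let $\mathbb E_s$ denote the average over uniform $s\in\{\pm1\}^{\widetilde V}$.

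These quantities have a probabilistic meaning. Given $I$, observe independent signs $s_i$ with mean $t(2\sigma_i-1)$ on $V_0$, and fair signs elsewhere. The posterior is then the instance with $ts$ applied, and $s$ has density $Z(ts)$ with respect to the uniform law.

With sums over $V_0$, define
$$\mathcal S(t)=\mathbb E_s\sum_v\mathcal A_v(ts),\qquad\Theta(t)=\mathbb E_s\sum_v(\bar w_v-2\beta ts_v+\Delta t^2)\,\mathcal A_v(ts).$$
Using the weights of Lemma 9 at scale $T$, also define
$$F_T(h)=\sum_vw_v(h)\mathcal A_v(h),\qquad\Phi_T(t)=\mathbb E_sF_T(ts).$$
We decrease $T_0$ further when needed.

**Lemma 10.** *For $T/2\le t\le T\le T_0$, we have $\Theta(t)\ge2t^2\mathcal S(t)$ and $\Phi_T(t)=(1+O(\rho))\,\Theta(t)$. Both statements remain true if the underlying measure is replaced by any hardcore measure on an induced subgraph, with the other spins frozen.*

**Lemma 11.** *For $T/2\le t\le T\le T_0$, we have $\Phi_T'(t)\ge-C\rho\,t\,\mathcal S(t)$.*

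*Proof of Lemma 6.* The two lemmas give $\Phi_T'\ge-C\rho\,\Phi_T/t$ on $[T/2,T]$. Therefore
$$\Theta(T/2)\le(1+CT^{1/7})\,\Theta(T).$$
The product of these factors over $T=2^{-k}T_0$ converges. So
$$\frac18\Big(\delta A+\sum_{u\in W}a_u\Big)\le\Theta(0)\le C\,\Phi_{T_0}(T_0).\tag{14}$$

Observe the signs with strength $T_0$. Then run the process of Section 5.3, with all of $R$ active, until time $t_1=\log(8/\lambda_0)$. Let
$$\phi(t)=\mathbb E\sum_vw_v(T_0s)\,a_v,$$
where the covariances are conditional on the signs and on the history up to time $t$. Then $\phi(0)=\Phi_{T_0}(T_0)$.

Lemma 9 covers all these conditional measures. So (5), (8) and (3) give $\phi'\ge-C\,\mathbb E\sum_{v\in V_0}a_v$.

The history and the signs are independent given $I$. We may therefore condition on the history first and apply Lemma 10. This yields $\phi\ge T_0^2\,\mathbb E\sum_{v\in V_0}a_v$. Hence $\phi'\ge-C\phi$, and $\phi(0)\le C\phi(t_1)$.

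At time $t_1$, the fugacities on $R$ are at most $\lambda_0$ and those on $L$ lie in $[\lambda/2,2\lambda]$. Since $w_v\le1$, Lemma 5 gives $\phi(t_1)\le9B$. Together with (14), this proves the lemma. ∎

### 8.1 Averaging over the signs (Proof of Lemma 10)

Write $\langle\cdot\rangle$ for expectation after applying $h$. For any function $g$, the product $Z\langle g\rangle$ is affine in each $h_j$. Also
$$\partial_j\langle g\rangle=\frac{2}{1-h_j^2}\operatorname{Cov}(g,\sigma_j)\qquad\text{for }j\in V_0.$$
Differentiating $\mathcal A_v=Z\langle f\xi_v\rangle-Z\langle f\rangle\langle\xi_v\rangle$ twice therefore gives
$$\partial_j^2\mathcal A_v=-2Z\,\partial_j\langle f\rangle\,\partial_j\langle\xi_v\rangle=-\frac{8\,\mathcal A_j\operatorname{Cov}(\xi_v,\xi_j)}{(1-h_j^2)^2}\le0.\tag{15}$$
For $j\notin V_0$ the derivatives vanish.

So $\mathcal A_v$ is nonnegative and concave in each $h_j\in(-1,1)$. As a function of that one coordinate, it satisfies
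$$|\partial_j\mathcal A_v|\le\frac{\mathcal A_v}{1-|h_j|},\qquad|\mathcal A_v(t)-\mathcal A_v(-t)|\le t\big(\mathcal A_v(t)+\mathcal A_v(-t)\big).\tag{16}$$

By the second inequality, $|\mathbb E_s[s_j\mathcal A_v]|$ and $|\mathbb E_s[s_is_j\mathcal A_v]|$ for $i\ne j$ are at most $t\,\mathbb E_s\mathcal A_v$. Since $\Delta-2\beta=2$, this gives $\Theta\ge2t^2\mathcal S$. With (7), it also gives
$$|\Phi_T-\Theta|\le C(\rho t^2+t^3\rho^{-2})\,\mathcal S\le C\rho\,t^2\mathcal S.$$
The only property of the measure that we used is FKG, so the last assertion holds as well. ∎

### 8.2 Gain and loss cancel (Proof of Lemma 11)

Let $h^{(j)}$ be $ts$ with its $j$th coordinate replaced by an independent uniform point of $[-t,t]$. Then
$$\Phi_T'(t)=\sum_j\mathbb E_s\big[s_j\,\partial_jF_T(ts)\big]=t\sum_j\mathbb E\,\partial_j^2F_T(h^{(j)}).\tag{17}$$
By (16), $\mathcal A_v(h^{(j)})=(1+O(T))\mathcal A_v(ts)$. The product rule gives
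$$\partial_j^2F_T=2\sum_vQ_v(j,j)\mathcal A_v+4\sum_v(Q_vh)_j\,\partial_j\mathcal A_v-4\beta\,\partial_j\mathcal A_j+\sum_vw_v\,\partial_j^2\mathcal A_v.\tag{18}$$

Sum over $j$ and take expectations. By (7) and (16), the first term contributes $(2\Delta+O(\rho))\mathcal S$. The second contributes $O(T\rho^{-2})\mathcal S=O(\rho)\mathcal S$.

The last two terms vanish unless $j\in V_0$. For such $j$, let $p$ and $r$ be its marginal and ratio under $h$. As a function of $h_j$, the quantity $\mathcal A_j$ is proportional to $(1-h_j^2)/Z$. Also $\partial_j\log Z=2p-1+O(T)$. So the third term equals
$$-4\beta\,\big(1-2p+O(T)\big)\,\mathcal A_j.$$

By (15), the fourth term equals $-8(1-h_j^2)^{-2}\,p(1-p)\,\Psi(G,j;w(h))\,\mathcal A_j$. With $Y=dr$, we have
$$\frac{\frac12+\beta p}{p(1-p)}-(\Delta-\beta\log Y)=\frac{Y-1-\log Y}2+\frac d2\Big(\frac1Y-1+\log Y\Big)\ge0 .$$
By (8), the fourth term is therefore at least $-(4+8\beta p+O(\rho))\mathcal A_j$.

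In the sum of the third and fourth terms, the dependence on $p$ cancels. This sum is at least
$$-(4+4\beta+O(\rho))\,\mathcal A_j=-(2\Delta+O(\rho))\,\mathcal A_j.$$
Summed over $j$, it cancels the contribution of the first term of (18), up to $O(\rho)\mathcal S$. Substituting into (17) proves the lemma. ∎

## 9 The lower bound

In this section we prove Theorem 2. The unique Gibbs measure on the $\Delta$-regular tree is a Markov chain. Spins $\xi$ at distance $k$ have correlation $\hat p^k$, where $\hat p=\lambda(1-\hat p)^{d+1}$. Since $\hat p\le1/d$, this equation gives $\hat p\ge(1-\delta)/d$. The covariances between a vertex and all vertices within distance $1/\delta$ therefore sum to at least $c/\delta$.

Fix a $\Delta$-regular bipartite graph $H$ whose girth is large in terms of $\Delta$ and $\delta$. By uniqueness, these local covariances are close to their values on the tree. All other covariances are nonnegative by FKG. Hence $\operatorname{Var}(\sum_v\xi_v)\ge c|H|/\delta$.

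For the dynamics that updates each vertex at rate one, this function has Dirichlet form at most $|H|$. So the generator has an eigenfunction with eigenvalue $-\gamma$, where $0<\gamma\le C\delta$.

Take $k=\lfloor n/|H|\rfloor$ disjoint copies of $H$, and add isolated vertices to reach $n$ vertices. Summing the eigenfunction over the copies gives an eigenfunction $\varphi$ of $P$ with eigenvalue $\Lambda=1-\gamma/n$. Normalize it so that $\|\varphi\|_\infty=k$. One step then changes it by at most $2$.

For $1/2<\Lambda<1$, Wilson's method [LP17, Theorem 13.28] gives
$$t_{\rm mix}(1/4)\ge\frac{1}{2\log(1/\Lambda)}\log\frac{(1-\Lambda)k^2}{8}.$$
For large $n$, this is at least $c\,\delta^{-1}n\log n$. ∎
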